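# The Cost of the Half-Spaces in a Strongly Convergent Direct Method for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Bello Cruz and Iusem projects at each step onto the intersection of the feasible set $C$ with two half-spaces. We determine how many projections onto $C$ alone are needed, in the worst case, to find its $k$-th iterate within $\epsilon$. We consider bounded sets, Lipschitz operators, stepsizes small enough to need no backtracking, and subproblems with Slater margin $\rho$. If $k\ge3$, the dimension is at least 8, and $\rho,\epsilon$ are below a fixed negative power of $k$, the answer is of order $2^k\log(1/(\rho\epsilon))$, against $2k$ for Korpelevich's method. The lower bound allows arbitrary queries, randomization and any admissible choice of stepsizes. For constant operators it persists for every prescribed stepsize sequence, while random stepsizes make the cost polynomial with high probability.

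**Keywords:** Monotone variational inequalities, Korpelevich's method, Hybrid projection method, Oracle complexity, Random stepsizes.

**Mathematics Subject Classification (2020):** 90C33, 90C60, 65K15.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ with orthogonal projection $P_C$, and a monotone operator $T:\mathcal H\to\mathcal H$. The problem VIP$(T,C)$ asks for $x^*\in C$ such that $\langle T(x^*),x-x^*\rangle\ge0$ for all $x\in C$.

The classical direct method for this problem is due to G. M. Korpelevich [6]. It projects twice onto $C$ per iteration and, for Lipschitz $T$ and small stepsizes, converges weakly when solutions exist. J. Y. Bello Cruz and A. N. Iusem [1] obtained strong convergence to the solution nearest to the initial point, using a construction which goes back to Y. Haugazeau [5] and to M. Solodov and B. Svaiter [9]. Their Algorithm A takes $x^0\in C$ and stepsizes $\beta_j\in[\hat\beta,\tilde\beta]$, and sets

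$$y^j=P_C(x^j-\beta_jT(x^j)),\tag{1}$$

$$H_j=\{z:\langle T(y^j),z-y^j\rangle\le0\},\qquad W_j=\{z:\langle x^0-x^j,z-x^j\rangle\le0\},\tag{2}$$

$$x^{j+1}=P_{C\cap H_j\cap W_j}(x^0).\tag{3}$$

It stops if $y^j=x^j$. In general, an Armijo search with parameter $\delta\in(0,1)$ moves $y^j$ towards $x^j$ before (2). The search leaves $y^j$ unchanged when

$$\langle T(y^j),x^j-y^j\rangle\ge\frac{\delta}{\beta_j}\|x^j-y^j\|^2,\tag{4}$$

which will always be the case here.

In [1] the method is regarded as direct on the grounds that (3) costs little more than a projection onto $C$, and much less than a proximal step. We examine this by asking how many evaluations of $P_C$ it takes to find $x^k$ within $\epsilon$. Projections may be requested at arbitrary points, they are returned exactly, and all other work is free. We assume that $C$ is bounded, that $T$ is Lipschitz, and that the subproblems (3) satisfy Slater's condition with margin $\rho$. With the normalizations of Section 2, our results are the following.

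i) One step costs $O(\log(1/(\rho\epsilon)))$ projections. The order $\log(1/\epsilon)$ cannot be improved, even for one half-space in $\mathbb R^3$ and a fixed margin (Theorem 2).

ii) In dimension at least 8, for $k\ge3$ and $\rho,\epsilon$ below a fixed negative power of $k$, the worst-case cost of $x^k$ is $\Theta(2^k\log(1/(\rho\epsilon)))$. The lower bound uses one affine operator and holds however the stepsizes are chosen (Theorem 3).

iii) For constant $T$, that is, for a linear objective, the same lower bound holds in dimension at least 5 for every prescribed stepsize sequence (Theorem 3). With independent uniform stepsizes, the cost for constant $T$ is polynomial in $k$ and $\log(1/(\rho\epsilon))$ with high probability (Theorem 1).

For comparison, the $k$-th iterate of Korpelevich's method costs $2k$ projections. Under our assumptions, that of the proximal point method costs $O(k\log(k/\epsilon))$, because each proximal step is the fixed point of the contraction $z\mapsto P_C(x-\beta T(z))$ and is nonexpansive in $x$. In this model, therefore, the iterates of Algorithm A are exponentially more expensive than those of either method.

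These are worst-case statements about computing the iterates. They do not say that VIP$(T,C)$ is hard, or that an inexact implementation fails to converge. Nor do they apply to methods whose outer projection involves only half-spaces, such as that of Yu. Malitsky and V. Semenov [7].

The upper bound in (i) is standard: one solves a dual problem in one or two variables. See [11] for this technique, and [13] for a recent treatment of a polyhedron and a hyperplane. The square-root dependence of a projection on the set is also classical [4]. Repeated square roots are familiar from J. Sturm's error bounds [10], where they come from the failure of Slater's condition. Our lower bounds borrow the nested perturbations of A. Nemirovski and D. Yudin [8] and the string guessing argument of G. Braun, C. Guzmán and S. Pokutta [2]. Those works concern local oracles, whereas a projection can reveal a part of $C$ far from the query. The lower bounds of B. Woodworth and N. Srebro [12] allow proximal oracles, but concern finite sums in a dimension which grows with the accuracy. We know of no earlier lower bound for the iterates (3).

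Our proof has two parts. First we hide a tiny displacement of $x^2$ from the projection oracle. Then we shape $C$ so that each later step replaces this displacement by roughly its square root.

## 2 Preliminary results

We write $B(x,r)$ for a closed ball. Throughout, we assume that

- $x^0=0\in C\subset B(0,1)$,
- $T$ is monotone and $1$-Lipschitz, with $\|T(0)\|\le1$,
- $0<\hat\beta\le\tilde\beta\le1-\delta$, and $\rho,\epsilon\in(0,1/2]$.

From (1) we get $\langle T(x^j),x^j-y^j\rangle\ge\|x^j-y^j\|^2/\beta_j$, so these assumptions imply (4). Unless stated otherwise, constants depend only on $\hat\beta$.

**Definition 1.** *Continuous affine functions $\ell_1,\dots,\ell_m$ have margin $\rho$ if some $z\in C$ satisfies $\ell_i(z)\le-\rho$ for all $i$. A run of Algorithm A is $(k,\rho)$-regular if, for each $j<k$, the affine functions in (2) have margin $\rho$. For $j=0$ the second function vanishes and is omitted.*

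A $(k,\rho)$-regular run does not stop before producing $x^k$, because $y^j=x^j$ would make $y^j$ a solution.

**Definition 2.** *A procedure with $n$ calls receives all the data except $C$, and evaluates $P_C$ at no more than $n$ adaptively chosen points. It may use randomization. It finds a point within $\epsilon$ on a class of problems if, for each problem in the class, its error is at most $\epsilon$ with probability at least $2/3$.*

**Lemma 1.** *Let $\ell_1,\dots,\ell_m$ have margin $\rho$, and let $p$ be the point of least norm in $\{z\in C:\ell_i(z)\le0\ \forall i\}$.*

*i) There exist $\lambda_i\ge0$ with $\sum_i\lambda_i\le1/(2\rho)$ such that*

$$\tfrac12\|z\|^2+\sum_i\lambda_i\ell_i(z)\ge\tfrac12\|p\|^2+\tfrac12\|z-p\|^2\qquad\forall z\in C.\tag{5}$$

*ii) If continuous affine functions $\ell_i'$ satisfy $|\ell_i'-\ell_i|\le\eta\le\rho/2$ on $C$, then they have margin $\rho/2$, and the corresponding point $p'$ satisfies $\|p'-p\|^2\le2\eta/\rho$.*

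*Proof.* i) Slater's condition provides Lagrange multipliers. The Lagrangian is $1$-strongly convex and attains its minimum $\frac12\|p\|^2$ over $C$ at $p$, which gives (5). Evaluating (5) at the point of Definition 1 bounds the multipliers.

ii) The assertion on the margin is clear. Add (5) at $z=p'$ to its primed version at $z=p$, to get $\|p-p'\|^2\le\eta\sum_i(\lambda_i+\lambda_i')$. □

**Lemma 2.** *Let $\psi$ be continuous and concave on a convex body in $\mathbb R^m$, with $|\psi|\le L$. After $n$ evaluations of $\psi$ and of a supergradient, the center of gravity method returns a point $\lambda$ with $\max\psi-\psi(\lambda)\le2L(2/3)^{n/m}$.*

*Proof.* See Theorem 2.1 in [3]. □

**Lemma 3.** *If two nonempty closed convex sets $C'$ and $C''$ coincide outside a closed set $E$, and $P_{C'}(q)\notin E$, then $P_{C''}(q)=P_{C'}(q)$.*

*Proof.* The point $P_{C'}(q)$ is a local minimizer of the convex function $\|\cdot-q\|$ on $C''$, hence a global one. □

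We call $\nu$ a normal to $C$ at $x\in C$ if $\langle\nu,z-x\rangle\le0$ for all $z\in C$. Thus $y=P_C(q)$ exactly when $q-y$ is a normal at $y$. Similarly, a point $x\in C\cap W_j$ equals $x^{j+1}$ provided that

$$\langle T(y^j),x-y^j\rangle=0\quad\text{and}\quad-\lambda T(y^j)-x\ \text{ is a normal to $C$ at $x$ for some }\lambda\ge0.\tag{6}$$

## 3 The cost of Algorithm A

### 3.1 Upper bounds

We begin with a single step.

**Proposition 1.** *In the setting of Lemma 1, suppose that $m\le2$ and $|\ell_i|\le4$ on $B(0,1)$. A deterministic procedure with $O(\log(1/(\rho\epsilon)))$ calls returns a point of $C$ within $\epsilon$ of $p$.*

*Proof.* On the simplex $\{\lambda\ge0:\sum_i\lambda_i\le1/(2\rho)\}$ define

$$\psi(\lambda)=\min_{z\in C}\Big\{\tfrac12\|z\|^2+\sum_i\lambda_i\ell_i(z)\Big\}.$$

The minimizer is $z(\lambda)=P_C(-\sum_i\lambda_i\nabla\ell_i)$. Hence one call yields $\psi(\lambda)$ and the supergradient $(\ell_i(z(\lambda)))_i$. Since $\ell_i(p)\le0$, strong convexity gives

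$$\tfrac12\|z(\lambda)-p\|^2\le\tfrac12\|p\|^2-\psi(\lambda).$$

Together with (5), this shows that $\max\psi=\frac12\|p\|^2$. As $|\psi|\le3/\rho$, the result follows from Lemma 2. □

**Proposition 2.** *A deterministic procedure with $O(2^k\log(1/(\rho\epsilon)))$ calls finds $x^k$ within $\epsilon$ for all $(k,\rho)$-regular runs.*

*Proof.* Put $\epsilon_k=\epsilon$ and $\epsilon_j=\rho\epsilon_{j+1}^2/64$, and start from $\tilde x^0=0$. Suppose that $\tilde x^j\in C$ is within $\epsilon_j$ of $x^j$. Applying (1) to $\tilde x^j$ gives a point $\tilde y^j\in C$ within $2\epsilon_j$ of $y^j$. The affine functions (2) formed with these points differ from the true ones by at most $8\epsilon_j\le\rho/2$ on $C$.

By Lemma 1(ii), the solution of the perturbed subproblem is within $\sqrt{16\epsilon_j/\rho}=\epsilon_{j+1}/2$ of $x^{j+1}$. Let $\tilde x^{j+1}$ approximate it within $\epsilon_{j+1}/2$, using Proposition 1. Since $\rho\epsilon_j/64=(\rho\epsilon/64)^{2^{k-j}}$, this step takes $O(2^{k-j}\log(1/(\rho\epsilon)))$ calls. Summing over $j$ completes the proof. □

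Next we show that, for a constant operator, random stepsizes prevent the square roots from accumulating.

**Theorem 1.** *Suppose that $T$ is constant, that $\hat\beta<\tilde\beta$, and that the $\beta_j$ are independent and uniform on $[\hat\beta,\tilde\beta]$. For each $\gamma\in(0,1/2]$ there is a procedure with*

$$O\Big(k\log\frac1\epsilon+k^2\log\frac{k}{\rho\gamma}\Big)$$

*calls such that, for every fixed $C$, the probability that the run is $(k,\rho)$-regular and the output is farther than $\epsilon$ from $x^k$ is at most $\gamma$. The constant depends only on $\tilde\beta-\hat\beta$.*

*Proof.* Write $T\equiv-e$ and $b^*=\max_{z\in C}\langle e,z\rangle$. For $b\le b^*$, let $X(b)$ be the point of least norm in $\{z\in C:\langle e,z\rangle\ge b\}$. Put $\varphi(x,\beta)=\langle e,P_C(x+\beta e)\rangle$, which is nondecreasing in $\beta\in\mathbb R$.

Since $\langle e,y^j\rangle\ge\langle e,x^j\rangle\ge\langle e,y^{j-1}\rangle$, we have $H_j\subset H_{j-1}$. If $x^j=P_{C\cap H_{j-1}}(0)$, then $C\cap H_{j-1}\subset W_j$. By induction $W_j$ is redundant, and

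$$x^{j+1}=X(\varphi(x^j,\beta_j)).$$

For $b\le b^*-\rho/2$, choose a multiplier $\Lambda(b)\in[0,1/\rho]$ for $X(b)$, as in Lemma 1(i). Adding two instances of (5) gives, in this range,

$$\|X(b)-X(b')\|^2\le(\Lambda(b)-\Lambda(b'))(b-b').\tag{7}$$

In particular $\Lambda$ is nondecreasing. Extend it as a constant to the right.

Given $\beta_0,\dots,\beta_{j-1}$, the function $\Gamma_j(\beta)=\Lambda(\varphi(x^j,\beta))$ is nondecreasing, with total variation at most $1/\rho$. By the weak type Hardy–Littlewood inequality for its Stieltjes measure, the property

$$|\Gamma_j(\beta_j+t)-\Gamma_j(\beta_j)|\le M|t|\qquad\forall t\in\mathbb R\tag{8}$$

fails only for $\beta_j$ in a set of measure $O(1/(\rho M))$. We can thus choose $M=O(k/(\rho\gamma))$, with $M\ge1/\rho$, so that (8) holds for all $j<k$ with probability at least $1-\gamma$. Assume that this happens and that the run is regular.

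Let $m\ge2$ be an integer, $2^{-m}\le\eta\le\rho/2$, and $\|x'-x^j\|\le\eta$. Put $b=\varphi(x^j,\beta_j)$ and $b'=\varphi(x',\beta_j)$. Then $b\le b^*-\rho$ and $|b'-b|\le\eta$, so that $b'\le b^*-\rho/2$. We claim that

$$\|X(b')-X(b)\|\le(m/2+1)\sqrt M\,\eta.\tag{9}$$

We may assume $b'\ne b$. For $v=P_C(x'+\beta_je)-P_C(x^j+(\beta_j+t)e)$, firm nonexpansiveness gives $\|v\|^2\le\langle x'-x^j-te,v\rangle$. Therefore

$$t\,\big(b'-\varphi(x^j,\beta_j+t)\big)\le\eta\|v\|-\|v\|^2\le\eta^2/4\qquad\forall t\in\mathbb R.\tag{10}$$

Define $b_i=b'-2^{-i}(b'-b)$ and $t_i=2^i\eta^2/(4(b'-b))$. By (10), both $b_{i-1}$ and $b_i$ lie between $b$ and $\varphi(x^j,\beta_j+t_i)$. Using (7) and (8),

$$\|X(b_i)-X(b_{i-1})\|^2\le M|t_i|\,2^{-i}|b'-b|=M\eta^2/4\qquad(1\le i\le m).$$

Also $|b'-b_m|\le\eta^2$, so (7) gives $\|X(b')-X(b_m)\|^2\le\eta^2/\rho\le M\eta^2$. The triangle inequality yields (9).

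The procedure computes each step within $2^{-m}$, using Proposition 1 with margin $\rho/2$. By (9) and induction, its error after $j$ steps is at most $(2m\sqrt M)^j2^{-m}$, provided that

$$(2m\sqrt M)^k2^{-m}\le\min\{\epsilon,\rho/2\}.$$

This holds for some $m=O(\log(1/(\rho\epsilon))+k\log(kM))$. The total number of calls is $O(km)$. □

### 3.2 A lower bound for one step

We construct a family of sets on which each call reveals only a bounded amount of information, on average. Fix $a\in(0,1]$. In a Euclidean space, take mutually orthogonal vectors $e,w,w'$ with $\|e\|=1$ and $a\le\|w\|=\|w'\|\le1$. Take also $b>0$, $\mu\ge1$ and $r\in(0,1/10]$. Let $D$ be the linear map which multiplies $e$ by $\mu$ and fixes $e^\perp$. For $|t|\le r$ define

$$w_t=(\cos t)w+(\sin t)w',\qquad p_t=be+w_t,\qquad\nu_t=\mu(1+t)e-w_t,$$

$$F_t(z)=\langle\nu_t,z-p_t\rangle+\tfrac12\|D(z-p_t)\|^2.$$

Note that $\nu_t=\lambda e-p_t$ for some $\lambda>0$. Consequently, if $\nu_t$ is a normal to a closed convex set at $p_t$, then $p_t$ is its point of least norm in the half-space $\{\langle e,\cdot\rangle\ge b\}$.

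Let $\theta\in(0,a/12)$ be a small constant. For a word $\sigma\in\{-1,1\}^m$ put

$$r_m=\theta^{2m}r,\qquad t_\sigma=\theta\sum_{i=1}^m\sigma_ir_{i-1},\qquad E_\sigma=\{z:\|D(z-p_{t_\sigma})\|\le r_m\}.$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$, and let $\chi_\sigma(z)=\chi(\|D(z-p_{t_\sigma})\|/r_m)$. We choose $\theta$, depending only on $a$, so that the following holds.

$(*)$ If $\Phi$ is convex and equals $F_{t_\sigma}$ on $E_\sigma$, and $G$ is affine with $|G|\le4\theta r_m^2$ on $E_\sigma$, then $\Phi+\chi_\sigma G$ is convex.

This is possible because $\chi_\sigma G$ is supported in the interior of $E_\sigma$. There, in the variable $Dz$, its Hessian is $O(\theta)$ and that of $\Phi$ is the identity.

Let $\Phi_\emptyset$ be any convex $C^1$ function equal to $F_0$ on $E_\emptyset$, and let $Q$ be any closed convex set containing $E_\emptyset$ in its interior. If $\sigma'$ is obtained by appending one letter to $\sigma$, define

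$$\Phi_{\sigma'}=\Phi_\sigma+\chi_\sigma\,(F_{t_{\sigma'}}-F_{t_\sigma}),\qquad\text{and put}\qquad C_\sigma=Q\cap\{\Phi_\sigma\le0\}.\tag{11}$$

The function $F_{t'}-F_t$ is affine. Its value at $p_t$ is $\|w_{t'}-w_t\|^2$, and its gradient in the variable $Dz$ is $(t'-t)e-2(w_{t'}-w_t)$. Since $|t_{\sigma'}-t_\sigma|=\theta r_m$, the bound required in $(*)$ holds. Moreover $E_{\sigma'}\subset\{\chi_\sigma=1\}\subset E_\sigma$.

By induction, each $\Phi_\sigma$ is convex and equals $F_{t_\sigma}$ on $E_\sigma$. Hence $\nu_{t_\sigma}$ is a normal to $C_\sigma$ at $p_{t_\sigma}$. All sets indexed by continuations of $\sigma$ coincide with $C_\sigma$ outside $E_\sigma$.

By Lemma 3, a query can detect the letters after $\sigma$ only if it belongs to

$$U_\sigma=\{q:P_{C_\sigma}(q)\in E_\sigma\}.$$

**Proposition 3.** *For every word $\sigma$, its two one-letter continuations satisfy $U_{\sigma+}\cap U_{\sigma-}=\emptyset$.*

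*Proof.* Let $\sigma$ have length $m$, and write $t=t_\sigma$ and $h=\theta r_m$, so that $r_{m+1}=\theta h$. Suppose that $q$ lies in both sets. Since $E_\emptyset$ is interior to $Q$, there are $z_\pm\in E_{\sigma\pm}$ and $s_\pm\ge0$ with

$$q=z_\pm+s_\pm\big(\nu_{t\pm h}+D^2(z_\pm-p_{t\pm h})\big).$$

As $\mu\ge1$, it follows that $\|D^{-1}(q-p_{t\pm h}-s_\pm\nu_{t\pm h})\|\le(1+s_\pm)\theta h$. Put $s=s_++s_-$. Then the vector

$$D^{-1}(p_{t+h}+s_+\nu_{t+h}-p_{t-h}-s_-\nu_{t-h})$$

has norm at most $(2+s)\theta h$. Its components in the directions of $w_t$, $dw_t/dt$ and $e$ are

$$\|w\|(s_--s_+)\cos h,\qquad\|w\|(2-s)\sin h,\qquad(1+t)(s_+-s_-)+hs.$$

They give, in turn,

$$|s_+-s_-|\le\frac{2(2+s)\theta h}{a},\qquad|2-s|\le\frac{2(2+s)\theta}{a},\qquad s\le\frac{5(2+s)\theta}{a}.$$

Thus $2+s\le|2-s|+2s\le12(2+s)\theta/a$, contradicting $\theta<a/12$. □

**Proposition 4.** *Let $N\ge1$. For each $\sigma\in\{-1,1\}^N$, consider two closed convex sets which coincide with $C_\sigma$ outside $E_\sigma$, and suppose that the points to be computed for them are more than $2\epsilon$ apart. If all other data are independent of the set, a procedure which finds these points within $\epsilon$ needs more than $N/8$ calls.*

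*Proof.* Suppose that it makes $n\le N/8$ calls. Draw $\sigma$ uniformly and simulate the oracle while keeping a revealed prefix $\pi$ of $\sigma$, initially empty. On a query $q$, reveal further letters as long as $q\in U_\pi$. Abort if all $N$ letters have been revealed. Otherwise answer $P_{C_\pi}(q)$.

Conditionally on the past, the next letter is uniform. By Proposition 3, it ends the revealing loop with probability at least $1/2$. Each call therefore reveals at most two letters in expectation, and the probability of aborting is at most $2n/N\le1/4$.

If the simulation does not abort, Lemma 3 shows that its answers are correct for both sets associated with $\sigma$. The output is then the same for both, and is wrong for at least one. The sum of the two success probabilities, averaged over $\sigma$, is thus at most $5/4<4/3$, a contradiction. □

**Theorem 2.** *Let $e\in\mathbb R^3$ be a unit vector and $H=\{z:\langle e,z\rangle\ge1/2\}$. Consider the closed convex sets with $0\in C\subset B(0,1)$ for which $1/2-\langle e,\cdot\rangle$ has margin $1/100$. As $\epsilon\to0$, the least number of calls needed to find $P_{C\cap H}(0)$ within $\epsilon$ on this class is $\Theta(\log(1/\epsilon))$.*

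*Proof.* Proposition 1 gives the upper bound. For the lower bound take $a=\|w\|=1/4$, $b=\mu=1$, $r=1/10$, $Q=\mathbb R^3$ and $\Phi_\emptyset=F_0$. Then $C_\emptyset=B(2w,\sqrt{17}/4)$. The points $0$ and $2w+(\sqrt{17}/4)e$ belong to $C_\emptyset\setminus E_\emptyset$, and every $C_\sigma$ lies in $B(0,2)$. Hence the sets $\frac12C_\sigma$ belong to the class.

For $\sigma$ of length $N$, the projections sought for $\frac12C_{\sigma+}$ and $\frac12C_{\sigma-}$ are $\frac12p_{t_\sigma\pm\theta r_N}$. They are at least $\theta^{2N+1}r/8$ apart. After rescaling, Proposition 4 applies with $N$ proportional to $\log(1/\epsilon)$. □

### 3.3 A lower bound for $k$ steps

Fix $k\ge3$. We first describe points and normals which form a run for $T\equiv-e$, with enough slack to allow perturbations.

In $\mathbb R^4$, take orthonormal vectors $e,d$, and equally spaced unit vectors $u_1,\dots,u_k$ in the plane orthogonal to them. Then $\langle u_i,u_j\rangle\le1-k^{-2}$ for $i\ne j$. We call $\langle e,z\rangle$ the height of $z$. Put $a=\hat\beta/4$ and $\omega=c_0k^{-3}$, where $c_0>0$ is a sufficiently small constant. Define

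$$\begin{aligned}X^j&=a(e+d)+\omega^3u_j+\omega^5j^2d+\omega^9je&&(1\le j\le k),\\ Y^j&=X^j+\omega^5(3kd-u_j)+\omega^9e&&(1\le j<k),\end{aligned}$$

and $Z=(X^k+Y^{k-1})/2$. Observe that $Y^j$ and $X^{j+1}$ have the same height. With $\lambda_j=2aj\omega^{-4}$, and for all $\beta\in[\hat\beta,\tilde\beta]$, attach

$$\beta e-X^1\ \text{ to }X^1,\qquad\lambda_je-X^j\ \text{ to }X^j\ (j\ge2),\qquad X^j+\beta e-Y^j\ \text{ to }Y^j.\tag{12}$$

The points have norm at most $1/2$, and the attached vectors have norm at most $\omega^{-5}$.

**Proposition 5.** *i) If $\nu$ is attached to $P$, and $P'\ne P$ is one of the points $0,Z,X^i,Y^i$, then $\langle\nu,P'-P\rangle\le-\omega^{10}$.*

*ii) If $1\le j<k$ and $P'\in\{X^{j+1},Z\}$, then $\langle X^j,P'-X^j\rangle\ge\omega^{10}$.*

*Proof.* Expanding the inner products, we find

$$\langle X^j,X^i-X^j\rangle=a\omega^5(i^2-j^2)+O(\omega^6),\qquad\langle X^j,Y^i-X^i\rangle=3ka\omega^5+O(\omega^6).\tag{13}$$

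This gives (ii). For (i), it suffices to obtain the bound $-2\omega^{10}$ when $P'\ne Z$, and then to average.

For $P'=0$, the inner product is at most $-2a^2+O(\omega)$, because $\beta\ge4a$ and $\lambda_j\ge4a$. For the other points and $P=X^1$, the bound follows from (13), since heights differ by at most $k\omega^9$. For $\nu=\lambda_je-X^j$, (13) gives

$$\langle\nu,X^i-X^j\rangle=-a\omega^5(i-j)^2+O(\omega^6),\qquad\langle\nu,Y^i-X^i\rangle=-a\omega^5(3k-2j)+O(\omega^6),$$

which suffices. Finally, let $\nu=X^j+\beta e-Y^j$. Then

$$\langle\nu,X^j-Y^j\rangle=-\beta\omega^9+O(k^2\omega^{10}),$$

while for $P'\in\{X^i,Y^i\}$ with $i\ne j$,

$$\langle\nu,P'-Y^j\rangle=\omega^8(\langle u_i,u_j\rangle-1)+O(k\omega^9).$$

Both quantities are at most $-2\omega^{10}$ when $c_0$ is small. □

Next we produce two runs which separate by repeated square roots. We treat two cases together.

**Case 1.** Add orthonormal vectors $f_0,f_1,g_0,g_1$ to obtain $\mathbb R^8$, and read their indices modulo 2. Let $J$ be the linear map which vanishes on $\mathbb R^4$ and satisfies $Jf_i=g_i$, $Jg_i=-f_i$. Take $T(z)=-e+Jz$. The stepsizes are arbitrary.

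**Case 2.** Add one unit vector $f$ to obtain $\mathbb R^5$, and write $f_j=f$, $g_j=0$. Take $T\equiv-e$. The stepsizes are prescribed.

Put $r=\omega^{20}$, with $c_0$ small enough that $r\le\theta$. In Section 3.2, choose $b,w,\mu$ so that $p_0=X^2$ and $\nu_0=\lambda_2e-X^2$. Choose $w'$ orthogonal to $u_2$ in the plane of the $u_j$.

**Proposition 6.** *Suppose that $\rho,\epsilon\le r^4/9$, and let*

$$N=\left\lfloor\frac{2^{k-4}\log(1/(\rho\epsilon))}{\log(1/\theta)}\right\rfloor.$$

*In each case, one can choose $Q$ and $\Phi_\emptyset$, and closed convex sets $\hat C_\sigma$ for $\sigma\in\{-1,1\}^N$, so that:*

*i) $C_\sigma$ and $\hat C_\sigma$ contain $0$, lie in $B(0,1)$, and coincide outside $E_\sigma$;*

*ii) their runs are $(k,\rho)$-regular, and their $k$-th iterates are at least $3\epsilon$ apart;*

*iii) in Case 1, neither the sets nor these iterates depend on the stepsizes.*

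*Proof.* **Step 1: the two runs.** Define

$$\eta_k=3\epsilon,\qquad\eta_{k-1}=\rho\eta_k^2/r^2,\qquad\eta_{j-1}=\eta_j^2/r^2\quad(3\le j<k).$$

Put $h_2=0$ and $h_j=r\eta_{j-1}$ for $3\le j\le k$. Since $\eta_{k-1}/r^2\le\rho\epsilon$, we have

$$\eta_2\le\dots\le\eta_k\le r^2,\qquad h_j\le\rho,\qquad\eta_2\le r^2(\rho\epsilon)^{2^{k-3}}\le\theta r_N.\tag{14}$$

For $j\ge2$, let $\tau_j$ be the vector of height $1$ in the span of $e,d$ which is orthogonal to $\lambda_je-X^j$. Its norm is at most $\omega^{-5}$.

In Case 2 we also need, for $2\le j<k$, a vector $\zeta_j$ of height $1$ orthogonal to $m_j=X^j+\beta_je-Y^j$. Put

$$v_j=u_j-\frac{\omega^3}{\langle d,X^j\rangle}\,d,\qquad\zeta_j=e-\frac{\langle m_j,e\rangle}{\langle m_j,v_j\rangle}\,v_j.$$

Since $\langle m_j,v_j\rangle\ge\omega^5$, we have $\|\zeta_j\|=O(\omega^{-5})$. Note that $\zeta_2$ is orthogonal to $w$ and $w'$.

For a parameter $t\in[-r,r]$, the first intended run is

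$$y^0=x^1=X^1,\qquad y^j=Y^j\ (1\le j<k),\qquad x^2=p_t,\qquad x^j=X^j+rg_{j-1}\ (3\le j\le k).$$

The second one agrees with it up to $y^1$. For $j\ge2$ it continues with

$$\hat x^j=x^j+\Delta_j,\qquad\Delta_j=\eta_jf_j+h_j\tau_j,\qquad\hat y^j=\begin{cases}y^j+\eta_jf_j&\text{in Case 1},\\ y^j+\frac12\eta_jf+h_{j+1}\zeta_j&\text{in Case 2}.\end{cases}$$

Only $x^2$ and $\hat x^2$ depend on $t$.

Both runs satisfy the equality in (6). Whenever $T$ takes the value $-e$, this is an equality of heights. For the second run in Case 1 and $j\ge2$, we have $T(\hat y^j)=-e+\eta_jg_j$, so that

$$\langle T(\hat y^j),\hat x^{j+1}-\hat y^j\rangle=-h_{j+1}+r\eta_j=0.$$

**Step 2: the set $Q$.** For $3\le j\le k$, let $\alpha_j=\|\Delta_j\|^2/h_j$. As $\|\Delta_j\|^2\le2\eta_j^2$,

$$\alpha_j\le2r\ \ (j<k),\qquad\alpha_k\le2r/\rho,\qquad(\lambda_j+\alpha_j)\eta_{j-1}\le r.\tag{15}$$

Consider the following pairs $(P,\nu)$:

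$$\begin{aligned}&\big(y^j,\ x^j-\beta T(x^j)-y^j\big)&&(0\le j<k),\\ &\big(\hat y^j,\ \hat x^j-\beta T(\hat x^j)-\hat y^j\big)&&(2\le j<k),\\ &\big(x^j,\ -\lambda_jT(y^{j-1})-x^j\big)&&(3\le j\le k),\\ &\big(\hat x^j,\ -(\lambda_j+\alpha_j)T(\hat y^{j-1})-\hat x^j\big)&&(3\le j\le k).\end{aligned}\tag{16}$$

Here $t$ ranges over $[-r,r]$. In Case 1, $\beta$ ranges over $[\hat\beta,\tilde\beta]$, and in Case 2, $\beta=\beta_j$. Let $Q$ be the intersection of $B(0,1)$ with all the half-spaces $\{z:\langle\nu,z-P\rangle\le0\}$. We claim that $Q$ contains the origin, the point $\bar z=Z+2\rho e$, the ball $B(X^2,2r)$, and both intended runs.

Each of these points is within $O(r)$ of a corresponding point in Proposition 5. By (14) and (15), each vector in (16) is within $O(r)$ of the corresponding vector in (12), except for the term $\alpha_ke$ at $\hat x^k$. All the points under consideration have height at most $\langle e,X^k\rangle+2\rho$, so this exceptional term contributes at most $4r$ to $\langle\nu,z-P\rangle$. Hence, if $z$ and $P$ correspond to different points of Proposition 5,

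$$\langle\nu,z-P\rangle\le-\omega^{10}+O(r\omega^{-5})<0.$$

It remains to compare $x^j$ with $\hat x^j$, and $y^j$ with $\hat y^j$.

Let $\nu,\hat\nu$ be the vectors at $x^j,\hat x^j$. By the choice of $\tau_j$ and $\alpha_j$, and since $\Delta_j\perp g_{j-1}$,

$$\langle\nu,\Delta_j\rangle=0,\qquad\langle\hat\nu,\Delta_j\rangle=\alpha_jh_j-\|\Delta_j\|^2=0.$$

Now let $\nu,\hat\nu$ be vectors at $y^j,\hat y^j$. In Case 1 both are orthogonal to $f_j$ for all $\beta$ and $t$, because $\langle T(z),f_j\rangle=-\langle z,g_j\rangle$ vanishes at $x^j$ and $\hat x^j$. Thus they are orthogonal to $\hat y^j-y^j$. In Case 2, the choice of $\zeta_j$ gives $\langle\nu,\hat y^j-y^j\rangle=0$ for all $t$, and

$$\langle\hat\nu,\hat y^j-y^j\rangle=\tfrac14\eta_j^2+h_jh_{j+1}\langle\tau_j,\zeta_j\rangle-h_{j+1}^2\|\zeta_j\|^2\ge0,$$

because $h_j,h_{j+1}\le r\eta_j$. This proves the claim. In particular, $E_\emptyset\subset B(X^2,r)$ is interior to $Q$.

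**Step 3: the hidden displacement.** Let $\phi(s)=s^2/2$ for $0\le s\le r$ and $\phi(s)=rs-r^2/2$ for $s\ge r$. Take

$$\Phi_\emptyset(z)=\langle\nu_0,z-X^2\rangle+\phi(\|D(z-X^2)\|).$$

The second term is $O(r\omega^{-5})$ on the unit ball. By Proposition 5(i), $\Phi_\emptyset$ is negative at $0$, at $\bar z$, and at all points of the two runs other than $x^2,\hat x^2$. The same proposition places these points at distance at least $\omega^{15}-O(r)$ from $X^2$, hence outside $E_\emptyset$. They therefore belong to every set $C_\sigma$ in (11).

For $\sigma$ of length $N$, define

$$G(z)=-2\eta_2\langle f_2,z\rangle+\tfrac32\eta_2^2,\qquad\hat C_\sigma=Q\cap\{\Phi_\sigma+\chi_\sigma G\le0\}.$$

By (14), $|G|\le4\theta r_N^2$ on $E_\sigma$. Thus $\hat C_\sigma$ is convex by $(*)$, and (i) holds.

Set $t=t_\sigma$. Then $\nu_t$ is a normal to $C_\sigma$ at $x^2=p_t$. Near $\hat x^2=p_t+\eta_2f_2$, the function defining $\hat C_\sigma$ equals $F_t+G$. It vanishes at $\hat x^2$, with gradient $\nu_t-\eta_2f_2$. These two normals have the form $\lambda e-x^2$ and $\lambda e-\hat x^2$ with $\lambda>0$, as required in (6).

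**Step 4: conclusion.** All the other normals required by (1) and (6) appear in (16). For $x^1$ we use the normal $\beta_0e-X^1$ at $y^0$. By Proposition 5(ii), in either run and for $1\le j<k$, the function defining $W_j$ is at most $-\omega^{10}+O(r)\le-\rho$ at both the next intended iterate and $\bar z$. By induction, the intended runs are the runs of Algorithm A on $C_\sigma$ and $\hat C_\sigma$. In Case 1 this holds for all stepsizes, which gives (iii).

For each $j<k$, the function defining $H_j$ is at most $-2\rho+h_k\le-\rho$ at $\bar z$. Hence both runs are $(k,\rho)$-regular. Since $\|\hat x^k-x^k\|\ge\eta_k=3\epsilon$, (ii) follows. □

We now have all the ingredients of the main theorem.

**Theorem 3.** *There are positive constants $c,K,\kappa$, depending only on $\hat\beta$, such that the following statements hold under the assumptions of Section 2, for all $k\ge3$ and $0<\rho,\epsilon\le k^{-\kappa}$.*

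*i) In every Hilbert space, a deterministic procedure with at most $K2^k\log(1/(\rho\epsilon))$ calls finds $x^k$ within $\epsilon$ for all $(k,\rho)$-regular runs.*

*ii) If $\dim\mathcal H\ge8$, every procedure which does so needs at least $c\,2^k\log(1/(\rho\epsilon))$ calls. This holds for one fixed affine monotone operator, even if the procedure is allowed to choose the stepsizes in $[\hat\beta,\tilde\beta]$.*

*iii) If $\dim\mathcal H\ge5$, the same lower bound holds for a constant operator and every prescribed sequence of stepsizes in $[\hat\beta,\tilde\beta]$.*

*Proof.* Item (i) is Proposition 2. Since $r=c_0^{20}k^{-60}$, we can choose $\kappa$ so that $k^{-\kappa}\le r^4/9$ for all $k\ge3$. Then Proposition 6 applies, and $N\ge1$ because $\rho\epsilon\le\theta^2$. By Proposition 4, applied to the pairs $C_\sigma,\hat C_\sigma$, the number of calls exceeds

$$\frac N8\ge\frac{2^{k-8}\log(1/(\rho\epsilon))}{\log(1/\theta)}.$$

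Case 1 gives (ii) in $\mathbb R^8$. The freedom to choose stepsizes does not help, in view of Proposition 6(iii). Case 2 gives (iii) in $\mathbb R^5$.

In a larger Hilbert space, place these examples in a subspace, with orthogonal projection $\Pi$, and extend $J$ by zero. The runs are unchanged. Since $P_C(q)=P_C(\Pi q)$, queries outside the subspace give no additional information. □
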